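# A Short Convergence Proof of a Projected Subgradient Algorithm for Pseudomonotone Equilibrium Problems and Fixed Points of Lipschitz Pseudocontractions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yao, Shahzad, and Yao proved that a projected subgradient algorithm with a linesearch converges strongly, in a Hilbert space, to the nearest common solution of a pseudomonotone equilibrium problem and the fixed point problem of a Lipschitz pseudocontraction. They assume that a common solution exists, that the parameters stay in prescribed ranges, and that the bifunction, given on an open set containing the feasible set, is jointly sequentially weakly continuous and is convex and subdifferentiable in its second variable. We give a short, self-contained proof of this theorem. Reversing the subgradient step at least doubles the value of the bifunction, and this inequality replaces all bounds on subgradients. The proof needs neither a demiclosedness principle nor a separate analysis of vanishing step sizes. With one further estimate, it also applies when continuity is required only for strong convergence in the first variable and weak convergence in the second.

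**Keywords:** equilibrium problem; pseudocontractive operator; shrinking projection; linesearch; strong convergence

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f$ be a real bifunction whose domain contains $C\times C$. The equilibrium problem [1] asks for a point $p\in C$ with

$$f(p,w)\ge 0,\quad \forall w\in C. \tag{1}$$

We write $EP(f,C)$ for the set of such points. The bifunction is pseudomonotone if, for $x,y\in C$, the inequality $f(x,y)\ge0$ forces $f(y,x)\le 0$. An operator $S:C\to C$ is pseudocontractive if

$$\|Sx-Sy\|^2\le\|x-y\|^2+\|(x-Sx)-(y-Sy)\|^2,\quad\forall x,y\in C. \tag{2}$$

The problem considered here is to find a solution of Equation (1) that is also fixed by $S$.

Three methods are relevant. The linesearch method of Quoc, Muu, and Nguyen [2] solves Equation (1) without a Lipschitz-type condition on $f$. Ishikawa's iteration [3] treats Lipschitz pseudocontractions. The shrinking projection method of Takahashi, Takeuchi, and Kubota [4] produces strongly convergent iterates. Building on work of Nguyen, Strodiot, and Nguyen [5], Yao, Shahzad, and Yao [6] combined steps of these three kinds in Algorithm 1 below and proved its strong convergence [6] (Theorem 1).

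Their proof examines an arbitrary weak cluster point of the iterates. A semicontinuity theorem for subdifferentials [7] (Proposition 4.3) is applied twice, to bound first the proximal points and then the subgradients. The linesearch is analyzed in two cases, according to whether its steps tend to zero. A demiclosedness principle [8] handles $S$, and a lemma of Martinez-Yanes and Xu [9] then yields strong convergence. The closely related analyses of Dinh and Kim [10] and of Deng, Hu, and Fang [11] use the same semicontinuity theorem, the same two cases, and the same final lemma.

Our aim is to prove the theorem of [6] without any of these tools. The argument has three ingredients.

(i) The iterates are projections of one point onto decreasing sets, so they converge strongly for an elementary reason. It remains only to identify their limit.

(ii) The algorithm takes a subgradient step from $x^k$ to $x^k-h^k$ for a function $f(z^k,\cdot)$. At the opposite point one has
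$$f(z^k,x^k+h^k)\ge 2f(z^k,x^k).$$
Since $h^k\to0$, this prevents $f(z^k,x^k)$ from having a positive limit, and no subgradient has to be estimated. The proximal points are bounded directly by convexity.

(iii) The linesearch test follows from the positivity of one weakly sequentially continuous function. Used at the current iterate, this shows that the search stops. Used at the limit, it bounds the number of trials.

Ingredient (i) is known. It is a special case of Tsukada's theorem [12], and Kimura and Takahashi [13] used it in this way for shrinking projections. The one-step estimates in Lemma 1 and Propositions 1 and 3 are also standard [2,3,6], and we prove them for completeness. Our contribution is the identification of the limit through (ii) and (iii), in Proposition 5. The idea behind (ii), testing a subgradient in its own direction, comes from the textbook proof that subgradients are locally bounded [14]. Here we test at exactly the length of the algorithm's step.

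Section 2 fixes notation and proves two elementary lemmas. Section 3 contains the algorithm and the convergence proof. Section 4 weakens the continuity assumption and treats variational inequalities, and Section 5 concludes.

## 2. Notations and Lemmas

Strong and weak convergence are written $\to$ and $\rightharpoonup$, and $\mathrm{Fix}(S)$ is the fixed point set of $S$. Let $\Delta\supset C$ be open and convex, and let $f:\Delta\times\Delta\to\mathbb R$. The subdifferential of $f(z,\cdot):\Delta\to\mathbb R$ at $x$ is

$$\partial_2f(z,x)=\{g\in H: f(z,w)\ge f(z,x)+\langle g,w-x\rangle,\ \forall w\in\Delta\}. \tag{3}$$

The following conditions will be imposed on $f$.

- **(f1)** $f(x,x)=0$ for every $x\in C$.
- **(f2)** $f$ is pseudomonotone with respect to $EP(f,C)$, that is, $f(x,p)\le0$ for all $x\in C$ and $p\in EP(f,C)$.
- **(f3)** $f(a^k,b^k)\to f(a,b)$ whenever $a^k\rightharpoonup a$ and $b^k\rightharpoonup b$ in $\Delta$.
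- **(f4)** For all $z,x\in C$, the function $f(z,\cdot)$ is convex on $C$ and $\partial_2f(z,x)\neq\emptyset$.

We use only the following textbook facts [14]. A bounded sequence in $C$ has a subsequence converging weakly to a point of $C$. A continuous, coercive, strictly convex function on $C$ has exactly one minimizer. The metric projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive and satisfies

$$\|w-P_D[x]\|^2\le\|w-x\|^2-\|P_D[x]-x\|^2,\quad\forall x\in H,\ w\in D. \tag{4}$$

The first lemma is a form of Ishikawa's estimate [3].

**Lemma 1.** *Let $S:C\to C$ be $L$-Lipschitz and pseudocontractive. Let $u\in C$, $p\in\mathrm{Fix}(S)$, and $0<\delta\le\sigma\le1$. Put $w=(1-\sigma)u+\sigma Su$ and $v=(1-\delta)u+\delta Sw$. Then*

$$\|v-p\|^2\le\|u-p\|^2-\delta\sigma(1-2\sigma-L^2\sigma^2)\|u-Su\|^2. \tag{5}$$

**Proof.** Expanding Equation (2) with $y=p$ gives $\langle x-Sx,x-p\rangle\ge0$ for all $x\in C$. Put $a=u-Su$ and $b=u-Sw$, so that $u-w=\sigma a$ and $w-Sw=b-\sigma a$. Then

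$$\langle b,u-p\rangle=\sigma\langle a,u-p\rangle+\langle w-Sw,w-p\rangle+\sigma\langle b-\sigma a,a\rangle\ge\sigma\langle a,b\rangle-\sigma^2\|a\|^2 .$$

Squaring $\|a-b\|=\|Sw-Su\|\le L\sigma\|a\|$ gives $2\langle a,b\rangle\ge\|b\|^2+(1-L^2\sigma^2)\|a\|^2$. Hence

$$2\langle b,u-p\rangle\ge\sigma\|b\|^2+\sigma(1-2\sigma-L^2\sigma^2)\|a\|^2 .$$

Insert this in $\|v-p\|^2=\|u-p\|^2-2\delta\langle b,u-p\rangle+\delta^2\|b\|^2$ and use $\delta\le\sigma$. $\square$

**Lemma 2.** *Let $C_1\supset C_2\supset\cdots$ be closed convex sets with $D=\bigcap_kC_k\ne\emptyset$, and let $x^0\in H$. Then $x^k=P_{C_k}[x^0]$ converges strongly to $P_D[x^0]$.*

**Proof.** We have $\|x^k-x^0\|\le\|P_D[x^0]-x^0\|$. For $j\ge k$, Equation (4) gives

$$\|x^j-x^k\|^2\le\|x^j-x^0\|^2-\|x^k-x^0\|^2 .$$

Thus $\|x^k-x^0\|$ is nondecreasing and bounded, and $\{x^k\}$ is a Cauchy sequence. Its limit lies in $D$ and is no farther from $x^0$ than $P_D[x^0]$, so it equals $P_D[x^0]$. $\square$

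## 3. Main Results

We state the assumptions and the algorithm of [6], check that every step can be carried out, and then identify the limit.

**Assumptions:**

- **(A1)** $C\subset H$ is nonempty, closed, and convex, and $\Delta\supset C$ is open and convex.
- **(A2)** $f:\Delta\times\Delta\to\mathbb R$ satisfies (f1)–(f4).
- **(A3)** $S:C\to C$ is pseudocontractive and $L$-Lipschitz, with $L>0$.
- **(A4)** $\Omega:=EP(f,C)\cap\mathrm{Fix}(S)\ne\emptyset$.
- **(C1)** $0<\rho\le\lambda_k\le1$ for all $k$.
- **(C2)** $0<\underline\delta\le\delta_k\le\sigma_k\le\bar\sigma<\dfrac1{\sqrt{1+L^2}+1}$ for all $k$.
- **(C3)** $\gamma\in(0,2)$ and $\mu\in(0,1)$.

In [6], a constant is also required to separate $\delta_k$ from $\sigma_k$, which we do not need. The upper bound in (C2), as in [6] (Lemma 2 and Condition (C4)), is the positive root of $1-2\sigma-L^2\sigma^2$. Therefore

$$c:=\underline\delta^{\,2}(1-2\bar\sigma-L^2\bar\sigma^2)>0 .$$

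---

**Algorithm 1** ([6])**.** Choose $x^0\in H$.

*Step 1.* Put $C_1=C$, $x^1=P_{C_1}[x^0]$, and $k=1$.

*Step 2.* Find

$$y^k=\arg\min_{y\in C}\Big\{f(x^k,y)+\frac1{2\lambda_k}\|x^k-y\|^2\Big\}. \tag{6}$$

*Step 3.* Let $m_k$ be the least nonnegative integer for which $z^k=(1-\mu^{m_k})x^k+\mu^{m_k}y^k$ satisfies

$$f(z^k,x^k)-f(z^k,y^k)\ge\frac{\gamma}{2\lambda_k}\|x^k-y^k\|^2. \tag{7}$$

*Step 4.* Put $u^k=P_C[x^k-h^k]$, where $h^k=0$ if $z^k=x^k$, and otherwise

$$h^k=\frac{f(z^k,x^k)}{\|g^k\|^2}\,g^k\quad\text{with any } g^k\in\partial_2f(z^k,x^k). \tag{8}$$

*Step 5.* Put

$$\begin{cases}v^k=(1-\delta_k)u^k+\delta_kS[(1-\sigma_k)u^k+\sigma_kSu^k],\\ C_{k+1}=\{w\in C_k:\|v^k-w\|\le\|x^k-w\|\},\\ x^{k+1}=P_{C_{k+1}}[x^0].\end{cases} \tag{9}$$

*Step 6.* Increase $k$ by one and go to Step 2.

---

**Proposition 1.** *If $x^k\in C$, then $y^k$ is well defined and*

$$f(x^k,w)\ge f(x^k,y^k)+\frac1{\lambda_k}\langle x^k-y^k,w-y^k\rangle,\quad\forall w\in C. \tag{10}$$

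*In particular,*

$$f(x^k,y^k)\le-\frac1{\lambda_k}\|x^k-y^k\|^2\le-\|x^k-y^k\|^2. \tag{11}$$

**Proof.** The objective in Equation (6) is continuous and strictly convex. It is coercive because $f(x^k,\cdot)$ has a continuous affine minorant by (f4). Compare its values at $y^k$ and at $y^k+s(w-y^k)$, where $0<s<1$. By convexity,

$$0\le s\big[f(x^k,w)-f(x^k,y^k)\big]+\frac{s}{\lambda_k}\langle y^k-x^k,w-y^k\rangle+\frac{s^2}{2\lambda_k}\|w-y^k\|^2 .$$

Dividing by $s$ and letting $s\to0$ gives Equation (10). The choice $w=x^k$ gives Equation (11). $\square$

To study the linesearch, define for $x,y\in C$ and integers $m\ge0$

$$\Phi_m(x,y)=f(z,x)-f(z,y)+\frac\gamma2f(x,y),\quad\text{where } z=(1-\mu^m)x+\mu^my .$$

**Proposition 2.** *Let $x,y,x^k\in C$.*

*(a) If $f(x,y)<0$, then $\Phi_m(x,y)>0$ for some $m$.*

*(b) The integer $m_k$ exists, and $m_k\le m$ whenever $\Phi_m(x^k,y^k)>0$.*

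**Proof.** By (f1) and (f3), $\Phi_m(x,y)\to-(1-\frac\gamma2)f(x,y)$ as $m\to\infty$, which proves (a). By Equation (11), every $m$ with $\Phi_m(x^k,y^k)>0$ passes the test in Equation (7). If $y^k\neq x^k$, such an $m$ exists by (a) and Equation (11). If $y^k=x^k$, then $m=0$ passes. $\square$

**Proposition 3.** *Algorithm 1 is well defined, each $C_k$ is a closed convex set containing $\Omega$, and*

$$\|v^k-p\|^2\le\|x^k-p\|^2-\|h^k\|^2-c\|u^k-Su^k\|^2,\quad\forall p\in\Omega. \tag{12}$$

**Proof.** Suppose that $C_k\subset C$ is closed, convex, and contains $\Omega$, as is true for $k=1$. Then $x^k$, $y^k$, and $z^k$ exist. Convexity gives $0=f(z^k,z^k)\le(1-\mu^{m_k})f(z^k,x^k)+\mu^{m_k}f(z^k,y^k)$. By Equation (7) and $\lambda_k\le 1$, it follows that

$$f(z^k,x^k)\ge\frac\gamma2\,\mu^{m_k}\|x^k-y^k\|^2. \tag{13}$$

Let $p\in\Omega$. If $z^k\ne x^k$, then Equation (3), (f2), and Equation (13) give

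$$\langle g^k,x^k-p\rangle\ge f(z^k,x^k)-f(z^k,p)\ge f(z^k,x^k)>0 .$$

Hence $g^k\ne0$ and $\langle h^k,x^k-p\rangle\ge\|h^k\|^2$. The last inequality is trivial if $z^k=x^k$. Therefore

$$\|u^k-p\|^2\le\|x^k-h^k-p\|^2\le\|x^k-p\|^2-\|h^k\|^2 ,$$

and Lemma 1 yields Equation (12). In particular, $\Omega\subset C_{k+1}$. The set $C_{k+1}$ is closed and convex, since it is cut from $C_k$ by the inequality $2\langle x^k-v^k,w\rangle\le\|x^k\|^2-\|v^k\|^2$. This completes the induction. $\square$

From now on, put $D=\bigcap_kC_k\supset\Omega$ and $\bar x=P_D[x^0]$. By Lemma 2, $x^k\to\bar x$.

**Proposition 4.** *$h^k\to0$ and $\bar x\in\mathrm{Fix}(S)$.*

**Proof.** Since $\bar x\in C_{k+1}$, we have $\|v^k-\bar x\|\le\|x^k-\bar x\|$, so $v^k\to\bar x$. Equation (12) now gives $h^k\to0$ and $u^k-Su^k\to0$. Thus $u^k=P_C[x^k-h^k]\to\bar x$, and $S\bar x=\bar x$ by continuity. $\square$

**Proposition 5.** *$\|x^k-y^k\|\to0$ and $\bar x\in EP(f,C)$.*

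**Proof.** Put $r_k=\|x^k-y^k\|$. This sequence is bounded. Indeed, along a subsequence with $1\le r_k\to\infty$, the points $w^k=x^k+r_k^{-2}(y^k-x^k)\in C$ would converge to $\bar x$. Convexity and Equation (11) would then give

$$f(x^k,w^k)\le r_k^{-2}f(x^k,y^k)\le-1,$$

although $f(x^k,w^k)\to f(\bar x,\bar x)=0$.

Suppose that $r_k\ge\varepsilon>0$ along a subsequence. We work along it and may assume that $y^k\rightharpoonup\bar y\in C$. Equation (11) gives $f(\bar x,\bar y)\le-\varepsilon^2$, so $\Phi_m(\bar x,\bar y)>0$ for some $m$ by Proposition 2(a). By (f3), $\Phi_m(x^k,y^k)>0$ for large $k$, and then $m_k\le m$ by Proposition 2(b). We may therefore assume that $\mu^{m_k}$ is a constant $t>0$. Then $z^k\rightharpoonup\bar z:=(1-t)\bar x+t\bar y$, and Equation (13) gives

$$f(\bar z,\bar x)\ge\frac\gamma2\,t\,\varepsilon^2>0 .$$

Since $x^k+h^k\to\bar x$, these points eventually lie in the open set $\Delta$. Equations (3) and (8) then give

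$$f(z^k,x^k+h^k)\ge f(z^k,x^k)+\langle g^k,h^k\rangle=2f(z^k,x^k). \tag{14}$$

In the limit, $f(\bar z,\bar x)\ge2f(\bar z,\bar x)$, which is impossible for a positive number.

Hence $r_k\to0$ and $y^k\to\bar x$. Letting $k\to\infty$ in Equation (10), with $\lambda_k\ge\rho$, gives $f(\bar x,w)\ge0$ for all $w\in C$. $\square$

**Theorem 1** (Yao, Shahzad, and Yao [6])**.** *Under (A1)–(A4) and (C1)–(C3), the sequence $\{x^k\}$ of Algorithm 1 is well defined and converges strongly to $P_{EP(f,C)\cap\mathrm{Fix}(S)}[x^0]$.*

**Proof.** By Proposition 3 and Lemma 2, the sequence is well defined and converges to $\bar x$, the unique point of $D$ nearest to $x^0$. By Propositions 4 and 5, $\bar x\in\Omega$. Since $\Omega\subset D$, it is also the unique point of $\Omega$ nearest to $x^0$. $\square$

The following two examples concern the statement of the theorem and play no role in its proof.

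**Remark 1.** Subgradients must be taken on the domain $\Delta$, as in Equation (3). The theorem is false if the subgradient inequality is required only on $C$. Take $H=\Delta=\mathbb R^2$, $C=[0,\infty)\times\{0\}$, $f(x,y)=y_1-x_1$, $S=I$, $\lambda_k=\gamma=1$, and $x^0=(2,0)$. Then $\Omega=\{0\}$, and $g^k=(1,k)$ would be admissible. As long as $x_1^k\ge1$, this choice gives $z^k=y^k=x^k-(1,0)$ and $x_1^{k+1}=x_1^k-\frac1{2(1+k^2)}$. The decrements sum to less than $1$, so $x_1^k>1$ for all $k$.

**Remark 2.** For $L>1$, the upper bound in (C2) cannot be raised. Take $H=C=\mathbb C$ as a real Hilbert space, $f=0$, $x^0=1$, and $Su=(1-i\beta)u$ with $\beta^2=L^2-1$. Then $\Omega=\{0\}$, and constant parameters $\delta<\sigma<1$ give

$$|v^1|^2=1+\delta\beta^2\big[\delta(1+2\sigma+L^2\sigma^2)-2\sigma\big].$$

If $\sigma$ exceeds the bound and $\delta$ is close to $\sigma$, then $|v^1|>|x^1|$. The closed set $C_2$, which contains all later iterates, then excludes $0$.

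## 4. Applications

Condition (f3) is restrictive in infinite dimensions. For $f(x,y)=\langle x,y-x\rangle$ on $H\times H$ and an orthonormal sequence $\{e^k\}$, we have $f(e^k,0)=-1$ but $f(0,0)=0$. Dinh, Thanh, Tuyen, and Chen [15] have obtained strong convergence without joint weak continuity for other projection algorithms. For Algorithm 1, the proof above shows that the following condition suffices.

- **(f3′)** $f(a^k,b^k)\to f(a,b)$ whenever $a^k\to a$ and $b^k\rightharpoonup b$ in $\Delta$.

**Theorem 2.** *Theorem 1 remains true when (f3) is replaced by (f3′) and all its other assumptions are kept.*

**Proof.** The first argument of $f$ converges strongly in every limit taken in Section 3, except possibly at the convex combinations of $x^k$ and $y^k$ along the subsequence $y^k\rightharpoonup\bar y$ in Proposition 5. Along that subsequence, Equation (10) with $w=\bar y$ and (f3′) give

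$$\|\bar y-y^k\|^2\le\lambda_k\big[f(x^k,\bar y)-f(x^k,y^k)\big]-\langle x^k-\bar y,\bar y-y^k\rangle\to0 .$$

Thus these combinations also converge strongly, and (f3′) justifies every limit. $\square$

For an operator $A:\Delta\to H$, put $f(x,y)=\langle Ax,y-x\rangle$. Then $EP(f,C)$ is the solution set $VI(A,C)$ of the variational inequality for $A$ on $C$, and $A$ is called pseudomonotone on $C$ if $f$ is. In Algorithm 1 we now have $y^k=P_C[x^k-\lambda_kAx^k]$, and Equations (7) and (8) become

$$\langle Az^k,x^k-y^k\rangle\ge\frac\gamma{2\lambda_k}\|x^k-y^k\|^2,\qquad h^k=\frac{\langle Az^k,x^k-z^k\rangle}{\|Az^k\|^2}\,Az^k .$$

**Corollary 1.** *Assume (A1), (A3), and (C1)–(C3). Let $A:\Delta\to H$ be norm continuous and pseudomonotone on $C$, and suppose that $VI(A,C)\cap\mathrm{Fix}(S)\ne\emptyset$. Then the iterates of Algorithm 1 with $f(x,y)=\langle Ax,y-x\rangle$ converge strongly to $P_{VI(A,C)\cap\mathrm{Fix}(S)}[x^0]$.*

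**Proof.** Conditions (f1), (f2), and (f4) are immediate, with $\partial_2f(z,x)=\{Az\}$. If $a^k\to a$ and $b^k\rightharpoonup b$, then $Aa^k\to Aa$ and $b^k-a^k\rightharpoonup b-a$, so (f3′) holds. Apply Theorem 2. $\square$

For $S=I$ we have $v^k=u^k$, and the limit is $P_{VI(A,C)}[x^0]$.

## 5. Conclusions

Under the assumptions of Yao, Shahzad, and Yao, we have derived their strong convergence theorem from basic Hilbert space facts alone. The nested projections supply the limit, continuity of $S$ makes it a fixed point, and the doubling inequality in Equation (14) shows that it solves the equilibrium problem. With the other assumptions unchanged, the argument also works under (f3′), and so it covers variational inequalities with norm continuous pseudomonotone operators.
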